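# Social Learning with Self-Tuned Local Updates under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Non-Bayesian local updates let a network match the error exponent of the centralized Bayesian classifier when the agents' data are independent, or are duplicated within known clusters. We show that the dependence can be far more general and need not be known. Each agent tunes its own update, without labels, from its own data, marginal likelihoods and belief. For symmetric models with hypothesis-independent interactions and signals below an explicit size, this strategy attains exactly the exponent of a centralized classifier that knows the joint distribution. No parametric form is assumed. Without symmetry, the relative loss vanishes with the signal size, and some loss is unavoidable. For Gaussian data with unknown covariance there is a sharp transition: the Bayesian exponent $E$ is attained when $E\le 1/2$, and $(1+\log 2E)/2$ is attained beyond. With four or more individually weak agents, no centralized test ignorant of the covariance can guarantee more.**

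***Index Terms*—Social learning, dependent data, error exponents, online learning, universal hypothesis testing.**

## I. Introduction and Related Work

A network of $N\ge2$ agents must identify a hypothesis from streaming data. At time $t$, agent $k$ observes $\xi_{k,t}\in\mathbb R^{d_k}$. It knows its marginal likelihoods $L_k(\cdot|\theta)$, but nobody knows the joint law. We take $\theta\in\{+1,-1\}$ and treat more hypotheses in Sec. III-E. In the self-learning step, the agent turns its belief $\mu_{k,t-1}$ into

$$\psi_{k,t}(\theta)\propto\mu_{k,t-1}(\theta)\exp\{\theta f_{k,t}(\xi_{k,t})\}.\tag{1}$$

In a pooling round, it replaces its current belief by the normalized geometric mean of its neighbors' beliefs, with weights $a_{\ell k}$.

Traditional social learning [2], [3] uses Bayes' rule, namely $f_{k,t}=\frac12\log[L_k(\cdot|{+1})/L_k(\cdot|{-1})]$. Bordignon, Kayaalp, Matta and Sayed [1] multiply this function by a constant $\gamma_k$. With $v$ the Perron vector of the network, their NB$^2$ strategy attains the centralized exponent in two situations. For independent data one takes $\gamma_k\propto1/v_k$, as also found by Huang and Wang [4]. For clusters of agents with identical data, one further divides by the cluster size. Recent work determines the constant-factor gap to the centralized error probability, again for independent data [5], [6].

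These prescriptions require the dependence to be known. With unknown clusters, every fixed choice of $\gamma_k$ can lose a factor of order $N$ in the exponent (Sec. IV). The conclusion of [1] asks when agents can recognize that departing from Bayes' rule is to their advantage. We ask whether they can find the right departure by themselves, and at what cost.

Consistent estimation of the dependence does not settle this question. An estimate is misleading with exponentially small probability, and decision errors occur on that same scale. Our contributions are as follows.

First, we give a local tuning rule for general likelihoods (Theorem 1). It attains exactly the exponent of the *oracle*, the centralized Bayesian classifier that knows the joint law, over a nonparametric class of symmetric models. Without symmetry it attains a fraction $1-O(\varepsilon)$ of that exponent, where $\varepsilon$ bounds the ideal local updates.

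Second, we treat Gaussian data at every signal strength and for every covariance (Theorem 2). Learning the dependence costs nothing in the exponent up to half a nat per observation.

Third, we prove converses valid for all centralized tests (Theorem 3). They show that the Gaussian result is sharp and that symmetry cannot be dropped from the exact result.

The theorems are stated with finitely many pooling rounds per observation. Corollary 1 gives versions with one exchange per observation.

Unknown dependence has been treated by guarding against the worst joint law [7]. We compete with the oracle for the actual law, in the spirit of competitive minimax testing [8]. Our tuning step is dual averaging [9]. Converting regret bounds into tail bounds [10], and learning kernel test functions online [11], are known techniques. Our Gaussian rule is a variant of Frost's constrained adaptive filter [12]. For a centralized plug-in filter, the function $\varphi$ in Theorem 2 can also be derived from the real version of the beta law in [13]. The new ingredients are the one-step inequalities (10), (11) and (14), which yield sharp fixed-sample exponents for local rules, and the converses with known marginals.

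## II. Assumptions

**Assumption 1 (Network).** *The matrix $A=[a_{\ell k}]$ is left stochastic and primitive. Initial beliefs are uniform.* □

Let $Av=v$, with $v_k>0$ and $\sum_kv_k=1$. We represent a belief $\mu$ by $\beta=\frac12\log[\mu(+1)/\mu(-1)]$. Step (1) adds $f_{k,t}(\xi_{k,t})$ to this number, and a pooling round multiplies the vector of these numbers by $A^\top$.

We use finite-time consensus [14]. Divide the minimal polynomial of $A$ by $z-1$ and normalize the quotient $p$ so that $p(1)=1$. Its degree is $B\le N-1$. From $(A^\top-I)p(A^\top)=0$ and $v^\top p(A^\top)=v^\top$ we get $p(A^\top)=\mathbf 1v^\top$.

After step (1), the agents perform $B$ pooling rounds. Each agent then combines its own $B+1$ successive values using the coefficients of $p$. All agents thereby hold the same belief, and each can read off its increment

$$u_t=\sum_{k=1}^Nv_kf_{k,t}(\xi_{k,t}).\tag{2}$$

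The polynomial $p$ depends only on the network. Corollary 1(b) dispenses with it.

**Assumption 2 (Data).** *Under $\theta$, the vectors $\xi_t=(\xi_{1,t},\dots,\xi_{N,t})$ are i.i.d. over time, with an unknown law $P_\theta$ whose marginals are $L_k(\cdot|\theta)$.* □

We abbreviate $P_{\pm1}$ as $P_\pm$, with expectations $\mathbb E_\pm$.

**Definition 1.** *The pair $(P_+,P_-)$ is* $\varepsilon$-separable *if the two laws are equivalent and*

$$u^\star(\xi)\triangleq\frac12\log\frac{dP_+}{dP_-}(\xi)=\sum_{k=1}^Nv_kf_k^\star(\xi_k),\qquad|f_k^\star|\le\varepsilon,\tag{3}$$

*for some measurable functions $f_k^\star$. It is* symmetric *if $P_-$ is the image of $P_+$ under $\xi\mapsto-\xi$.* □

The additive form in (3) says that some local updates would reproduce the Bayesian posterior. Equivalently, the interactions among the agents do not depend on the hypothesis. They may have any order and strength, and both scenarios of [1] have this form. The functions $f^\star_k$ depend on the joint law and are unknown. In a symmetric pair $u^\star$ is odd, so we may replace each $f_k^\star$ by its odd part.

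## III. Performance Analysis

Let $p_{i,\theta}$ be the error probability at time $i$ under $\theta$, with ties counted as errors. Define

$$\mathscr E_\theta=\liminf_{i\to\infty}-\frac1i\log p_{i,\theta},\qquad\mathscr E=\min\{\mathscr E_+,\mathscr E_-\}.$$

By Chernoff's theorem [15], every test satisfies

$$\mathscr E\le\mathscr C(P_+,P_-)\triangleq-\min_{0\le\alpha\le1}\log\int dP_+^{\alpha}\,dP_-^{1-\alpha},\tag{4}$$

and the oracle achieves equality.

### A. From Regret to Error Exponents

Let $\mathcal F$ be a nonempty closed convex subset of a Hilbert space, with projection $\Pi_{\mathcal F}$. Given vectors $g_t$ determined by the data up to time $t$, set

$$G_t=\sum_{j\le t}g_j,\qquad f_t=\Pi_{\mathcal F}\big(-G_{t-1}/\sqrt t\big).\tag{5}$$

**Lemma 1 (One-Step Criterion).** *Let $\beta_i=\sum_{t\le i}h_t$, with $h_t$ determined by the data up to time $t$. Suppose that $\|g_t\|^2$ has a deterministic bound that is $o(\sqrt t)$. Suppose also that, for some $s,M>0$ and $f^\circ\in\mathcal F$,*

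$$\mathbb E_+\big[e^{-s(h_t+\langle g_t,f_t-f^\circ\rangle)}\,\big|\,\xi_1,\dots,\xi_{t-1}\big]\le M+o(1),$$

*where the $o(1)$ term is finite and deterministic. Then $\mathbb E_+e^{-s\beta_i}\le M^ie^{o(i)}$. In particular, deciding by the sign of $\beta_i$ gives $\mathscr E_+\ge-\log M$.*

*Proof:* The point $f_t$ minimizes $\langle G_{t-1},f\rangle+\frac{\sqrt t}2\|f\|^2$ over $\mathcal F$. Call the minimum $V_t$. Strong convexity gives

$$V_{t+1}\ge V_t+\frac{\sqrt t}2\|f_{t+1}-f_t\|^2+\langle g_t,f_{t+1}\rangle\ge V_t+\langle g_t,f_t\rangle-\frac{\|g_t\|^2}{2\sqrt t}.$$

We have $V_1\ge0$ and $V_{i+1}\le\langle G_i,f^\circ\rangle+\frac12\sqrt{i+1}\,\|f^\circ\|^2$. Summing gives $\sum_{t\le i}\langle g_t,f_t-f^\circ\rangle\le R_i$ for a deterministic $R_i=o(i)$. Hence

$$e^{-s\beta_i}\le e^{sR_i}\prod_{t\le i}e^{-s(h_t+\langle g_t,f_t-f^\circ\rangle)}.$$

Take successive conditional expectations and apply Markov's inequality. ■

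The quantities $s$ and $f^\circ$ appear only in the analysis, so they may depend on the unknown law.

### B. General Likelihoods

Let $\mathcal H_k$ be the reproducing kernel Hilbert space on $\mathbb R^{d_k}$ with kernel $K(x,x')=1+e^{-\|x-x'\|^2}$. It contains the constants and is closed under reflection. Every compactly supported continuous function is a uniform limit of its elements [16]. Agent $k$ uses one of two closed convex sets as $\mathcal F_k$:

- the *odd class*, consisting of the odd $f\in\mathcal H_k$ with $|f|\le1/4$;
- the *centered class*, consisting of the $f\in\mathcal H_k$ with $|f|\le1/4$ and $\mathbb E_+f(\xi_k)+\mathbb E_-f(\xi_k)=0$.

It tunes the function in (1) by

$$g_{k,t}=\frac12\sum_{\theta=\pm1}\theta e^{\theta u_t}\Big(K(\cdot,\xi_{k,t})-\mathbb E_\theta K(\cdot,\xi_k)\Big),\qquad f_{k,t}=\Pi_{\mathcal F_k}\Big(-\frac1{\sqrt t}\sum_{j<t}g_{k,j}\Big).\tag{6}$$

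All expectations here involve only the agent's own marginals.

To interpret (6), let $Q$ be the normalized geometric mean of the two joint laws:

$$dP_\theta=Ze^{\theta u^\star}dQ,\qquad Z=\int\sqrt{dP_+dP_-}\le1.\tag{7}$$

Reweighting data from $Q$ by $e^{\theta u^\star}$ reproduces each marginal $L_k(\cdot|\theta)$. Thus $g_{k,t}$ has zero mean under $Q$ when $u_t=u^\star$. In symmetric models, $Q$ describes the atypical samples on which the oracle errs, and the rule is designed to be correctly tuned on those samples.

**Theorem 1 (General Likelihoods).** *Let Assumptions 1–2 hold, and let $(P_+,P_-)$ be any $\varepsilon$-separable pair, with oracle exponent $\mathscr C$.*

*(a) If the pair is symmetric and $\varepsilon\le1/4$, then rule (6) with the odd class gives every agent*

$$\mathscr E=\mathscr C.$$

*(b) Without symmetry, rule (6) with the centered class gives every agent $\mathscr E\ge(1-C\varepsilon)\mathscr C$, where $C$ is an absolute constant.*

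*Proof:* Exchanging the names of the hypotheses only changes the signs of $f$, $g$ and $u$. It therefore suffices to bound $\mathscr E_+$. In (b) we may assume that $\varepsilon$ is below any fixed absolute constant, since otherwise the claim is vacuous for large $C$. In particular, we take $\varepsilon\le1/20$ there.

*Step 1: reduction.* Equip $\prod_k\mathcal H_k$ with the inner product $\sum_kv_k\langle f_k,g_k\rangle$, and let $\mathcal F=\prod_k\mathcal F_k$. Projection onto $\mathcal F$ acts separately on each agent, so (6) is an instance of (5). The vectors $g_t$ are uniformly bounded.

For $f\in\mathcal F$ and bounded measurable $f^\circ$, put

$$u=\sum_kv_kf_k(\xi_k),\qquad y=u-\sum_kv_kf_k^\circ(\xi_k),\qquad X=\frac12\sum_\theta\theta e^{\theta u}(y-\mathbb E_\theta y).$$

Let $M(f^\circ)=\sup_{f\in\mathcal F}\mathbb E_+e^{-u-X}$. If $f^\circ\in\mathcal F$, the reproducing property gives $X=\langle g,f-f^\circ\rangle$. Lemma 1 with $h_t=u_t$ and $s=1$ then yields $\mathscr E_+\ge-\log M(f^\circ)$.

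This bound extends to $f^\circ=f^\star$. Adding constants to the $f^\circ_k$ leaves $M$ unchanged, so in (b) we may center each $f_k^\star$ for this purpose, keeping it bounded by $2\varepsilon<1/4$. On uniformly bounded sets, $M$ is Lipschitz for the $L^1$ norms of the measures $L_k(\cdot|{+1})+L_k(\cdot|{-1})$. It remains to approximate $f_k^\star$ in this norm by elements of $\mathcal F_k$.

Shrink $f^\star_k$ by a factor slightly less than one. Approximate the result in $L^1$ by a compactly supported continuous function with the same bound, and approximate that function uniformly from $\mathcal H_k$. Finally, take the odd part in (a), or subtract the small centering constant in (b). For accurate enough approximations the result lies in $\mathcal F_k$. Consequently,

$$\mathscr E_+\ge-\log Z-\log\sup_{f\in\mathcal F}\mathbb E_Qe^{-y-X},\qquad y=u-u^\star,\tag{8}$$

where we used (7).

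*Step 2: identities.* From now on, $\|\cdot\|$ is the $L^2(Q)$ norm. By (7), $\mathbb E_Q\cosh u^\star=1/Z$ and $\mathbb E_Q\sinh u^\star=0$. Define

$$c=\tfrac12(\mathbb E_+y-\mathbb E_-y)=Z\,\mathbb E_Q[y\sinh u^\star],\qquad d=\tfrac12(\mathbb E_+y+\mathbb E_-y)=Z\,\mathbb E_Q[y\cosh u^\star].$$

Then

$$X=(y-d)\sinh u-c\cosh u,\qquad\mathbb E_Q[y\sinh u^\star-c\cosh u^\star]=0.\tag{9}$$

Also, $y(\sinh u-\sinh u^\star)\ge y^2$. Finally, $\mathscr C=-\log Z-\min_{|r|\le1}\log\mathbb E_Qe^{ru^\star}$, so Jensen's inequality gives

$$-\log Z\le\mathscr C\le-\log Z+|\mathbb E_Qu^\star|.$$

*Step 3: part (a).* Here $Q$ is symmetric and $u,u^\star,y$ are odd. Hence $d=0$, the function $X$ is even, and $\mathscr C=-\log Z$. Symmetrizing gives

$$\mathbb E_Qe^{-y-X}=\mathbb E_Q[e^{-X}\cosh y]\le\mathbb E_Qe^W,\qquad W=y^2/2-X.$$

Let $S=\sinh\frac14<0.253$. We have $|y|\le\frac12$, $|c|\le S\|y\|$ and $|\cosh u-\cosh u^\star|\le S|y|$. By (9),

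$$\mathbb E_QX=\mathbb E_Q[y(\sinh u-\sinh u^\star)]-c\,\mathbb E_Q[\cosh u-\cosh u^\star]\ge(1-S^2)\|y\|^2.$$

Thus $\mathbb E_QW\le-0.43\|y\|^2$. Moreover,

$$|W|\le(\tfrac14+S)|y|+S\cosh(\tfrac14)\|y\|\le0.51|y|+0.27\|y\|,$$

so $|W|\le0.39$ and $\|W\|\le0.78\|y\|$. In this range $e^W\le1+W+0.6W^2$. Therefore

$$\mathbb E_Qe^{-y-X}\le1-(0.43-0.6\cdot0.78^2)\|y\|^2\le1.\tag{10}$$

Now (8) gives $\mathscr E_+\ge\mathscr C$, and (4) completes part (a).

*Step 4: part (b).* All implied constants are absolute. Let $\sigma=\|u^\star\|$ and $\Delta=\varepsilon(\sigma^2+\|y\|^2)$. We have $c=O(\varepsilon\|y\|)$. Since $u$ is centered,

$$d=-Z\,\mathbb E_Q[u^\star\cosh u^\star-\sinh u^\star]=O(\varepsilon\sigma^2),$$

$$\mathbb E_Qy=d/Z-\mathbb E_Q[y(\cosh u^\star-1)]=O(\Delta).$$

Put $Y=y\sinh u^\star-d\sinh u-c\cosh u$, so that $X\ge y^2+Y$. Then $|Y|=O(\varepsilon)$ and $\|Y\|=O(\varepsilon\|y\|+\varepsilon\sigma^2)$. By (9),

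$$\mathbb E_QY=-d\,\mathbb E_Q\sinh u-c\,\mathbb E_Q[\cosh u-\cosh u^\star]=O(\Delta).$$

Since $|y|\le0.3$, we have $e^{-y-y^2}\le1-y-y^2/8$. To check this, apply $\log(1-z)\ge-z-\frac34z^2$, valid for $|z|\le\frac13$, to $z=y+y^2/8$. Hence

$$e^{-y-X}\le e^{-y-y^2}e^{-Y}\le1-y-y^2/8-Y+O(|yY|+Y^2).$$

For small enough $\varepsilon$, it follows that

$$\mathbb E_Qe^{-y-X}\le1-\|y\|^2/8+O(\Delta)\le1+O(\varepsilon\sigma^2).\tag{11}$$

Also, $\mathbb E_Qu^\star=\mathbb E_Q[u^\star-\sinh u^\star]=O(\varepsilon\sigma^2)$. Thus (8) and Step 2 give $\mathscr E_+\ge\mathscr C-O(\varepsilon\sigma^2)$. The claim follows because $\mathscr C\ge\log\mathbb E_Q\cosh u^\star\ge\log(1+\sigma^2/2)\ge\sigma^2/3$. ■

**Remark (Nonseparable models).** The error probability under the true hypothesis depends only on the law that generates the data. Part (b) therefore also applies beyond separable models.

Let the true law $P$ be any positive distribution on a finite product alphabet, and let the marginals of the other hypothesis be positive. There is a unique law $\widetilde P(\xi)=P(\xi)\prod_ke^{\lambda_k(\xi_k)}$ with those marginals, namely the I-projection of $P$ [17]. The pair formed by $P$ and $\widetilde P$ is $\varepsilon$-separable for some $\varepsilon$, so the exponent under $P$ is at least $(1-C\varepsilon)\mathscr C(P,\widetilde P)$.

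By (4), no test exceeds $\mathscr C(P,\widetilde P)$ at both $P$ and $\widetilde P$. Moreover, $\varepsilon\to0$ as the other marginals approach those of $P$, by smoothness of the mean parametrization of an exponential family. In this two-point sense, the rule is first-order optimal at every positive joint law.

### C. Gaussian Data

Let $P_\theta=\mathcal N(\theta m,\Sigma)$, with $m=(m_1,\dots,m_N)\ne0$. The covariance $\Sigma$ is unknown. It may be singular, as for duplicated data, provided that its range contains $m$. The oracle exponent is $\mathscr C(\Sigma)=\frac12m^\top\Sigma^\dagger m$.

We use linear updates with tuned gains and slowly relaxing truncations. Set $\tau_t=1+\log t$ and

$$\zeta_{k,t}=\xi_{k,t}\mathbb 1\{\|\xi_{k,t}\|\le\tau_t^2\},\qquad f_{k,t}(\xi_{k,t})=\gamma_{k,t}^\top\zeta_{k,t}.$$

After pooling, each agent clips $u_t$ to $[-\tau_t,\tau_t]$, calls the result $h_t$, and sets $\beta_t=\beta_{t-1}+h_t$. The gains are

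$$G_{k,t}=\sum_{j\le t}h_j\zeta_{k,j},\qquad\gamma_{k,t}=\nu_tm_k-\frac{G_{k,t-1}}{\sqrt t},\qquad\nu_t=\frac{1+t^{-1/2}\sum_\ell v_\ell m_\ell^\top G_{\ell,t-1}}{\sum_\ell v_\ell\|m_\ell\|^2}.\tag{12}$$

The denominator of $\nu_t$ is pooled once. The numerator is maintained by pooling the scalars $m_k^\top\zeta_{k,t}$ together with the beliefs. Each message thus consists of two numbers.

**Theorem 2 (Gaussian Data).** *Under Assumptions 1–2, for every such $\Sigma$, rule (12) gives every agent $\mathscr E\ge\varphi(\mathscr C(\Sigma))$, where*

$$\varphi(E)=\min_{r\ge1}\Big\{\frac Er+\frac12\log r\Big\}=\begin{cases}E,&E\le\frac12,\\[2pt]\frac12(1+\log2E),&E>\frac12.\end{cases}\tag{13}$$

*In particular, $\mathscr E=\mathscr C(\Sigma)$ whenever $\mathscr C(\Sigma)\le1/2$.*

*Proof:* Negating the data preserves the gains and negates $\beta_t$, so we take $\theta=+1$. Rule (12) is (5) for the inner product $\sum_kv_k\gamma_k^\top\gamma_k'$, the set $\mathcal F=\{\gamma:\langle\gamma,m\rangle=1\}$, and $g_t=h_t\zeta_t$. Note that $\|g_t\|^2\le\tau_t^6=o(\sqrt t)$.

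Let $s=m^\top\Sigma^\dagger m$, and define $\gamma^\star\in\mathcal F$ by $v_k\gamma^\star_k=(\Sigma^\dagger m)_k/s$. Fix $\gamma\in\mathcal F$, omit time indices, and write

$$u=\langle\gamma,\zeta\rangle,\qquad u^\circ=\langle\gamma^\star,\zeta\rangle,\qquad W=h+h(u-u^\circ).$$

By Lemma 1, it suffices to show that $\mathbb E_+e^{-sW}\le e^{-\varphi(s/2)}+o(1)$, uniformly in $\gamma$.

First ignore truncation and clipping. Then $u^\circ\sim\mathcal N(1,1/s)$, and $y=u-u^\circ$ is a centered Gaussian variable. Their covariance is $\langle\gamma-\gamma^\star,m\rangle/s=0$, so they are independent. Since $W=(u^\circ+y)(1+y)$, integrating over $u^\circ$ gives

$$\mathbb E_+[e^{-sW}\mid y]=e^{-s(1+y)^2/2}.$$

With $r=1+s\operatorname{Var}(y)\ge1$, integrating over $y$ gives

$$\mathbb E_+e^{-sW}=r^{-1/2}e^{-s/(2r)}\le e^{-\varphi(s/2)}.\tag{14}$$

This bounds the contribution of the event on which neither truncation nor clipping acts.

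For the remaining events, use $-W=h(u^\circ-1)-hu$ and $hu\ge0$. Some observation is truncated with probability at most $C_1e^{-\tau^4/C_1}$, and we always have $-W\le C_2\tau^3$. The constants do not depend on $\gamma$, so this event contributes $o(1)$.

If nothing is truncated but $|u|>\tau$, then $-W\le\tau|\langle\gamma^\star,\xi\rangle-1|-\tau^2$. This event contributes at most $2e^{-s\tau^2/2}=o(1)$. The final assertion follows from (4). ■

### D. Limits for All Centralized Tests

A *centralized test* sees all the data and knows all the marginals, but does not know the joint law.

**Theorem 3 (Converses).**

*(a) Let $N\ge4$ agents have scalar Gaussian data with unit variances and means $\theta m_k$, where $m\ne0$. Put $E_0=\max\{\frac12,\max_k\frac12m_k^2\}$. For every $E>E_0$ and every centralized test,*

$$\inf_{\Sigma:\ \mathscr C(\Sigma)\ge E}\mathscr E\ \le\ E_0+\frac12\log\frac E{E_0}\ <\ E,\tag{15}$$

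*where $\Sigma$ ranges over positive definite matrices with unit diagonal.*

*(b) Let two agents have $\{0,1\}$-valued data with mean $\pi_\theta\in(0,1)$, where $\pi_+\ne\pi_-$ and $\pi_++\pi_-\ne1$. Consider the separable pairs*

$$P_\theta^J(\xi)\propto\exp\{J\xi_1\xi_2+\lambda_\theta(J)(\xi_1+\xi_2)\},$$

*with $\lambda_\theta(J)$ chosen to give these marginals. Every centralized test has $\mathscr E<\mathscr C(P_+^J,P_-^J)$ for some values of $J$ arbitrarily close to zero.*

Suppose that $|m_k|\le1$ for all $k$, so that no agent alone has an exponent above $1/2$. Then the bound in (15) is $\varphi(E)$. Together with Theorem 2, this shows that **$\varphi(E)$ is the exact minimax exponent over $\{\Sigma:\mathscr C(\Sigma)\ge E\}$, and rule (12) attains it for all $E>1/2$ simultaneously.** Part (b) holds however weak the signals are.

*Proof of (a):* We construct two covariances, each favorable to an oracle, such that $\theta=+1$ under the first is hard to distinguish from $\theta=-1$ under the second.

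Fix $q\in(2E_0,2E)$ and $E'>E$. Put $b=m/\sqrt q$ and $r_k=(1-b_k^2)^{1/2}>0$. Relabel the agents so that $b_1\ne0$. Define an $N\times(N-1)$ matrix $U$ with unit rows and first column $b$ as follows:

- For $k\le4$, row $k$ is $(b_k,r_k\cos\alpha_k,r_k\sin\alpha_k,0,\dots,0)$.
- For $k>4$, row $k$ has $b_k$ in column $1$, has $r_k$ in column $k-1$, and is zero elsewhere.

The leading $3\times3$ determinant is a nonzero analytic function of the angles, since its average over $\alpha_1$ is $b_1r_2r_3\sin(\alpha_3-\alpha_2)$. Choose the angles distinct modulo $\pi$ and such that this determinant is nonzero. Then $U$ has rank $N-1$ and no two rows are parallel. Hence a nonzero vector $n$ with $U^\top n=0$ has at least three nonzero entries.

We claim that $R\mapsto\operatorname{diag}(URU^\top)$ maps the symmetric matrices onto $\mathbb R^N$. Otherwise, some nonzero diagonal matrix $D$ satisfies $U^\top DU=0$, so its quadratic form vanishes on $n^\perp$. Testing on $n_je_k-n_ke_j$, where the $e_k$ are coordinate vectors, gives

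$$D_{kk}n_j^2+D_{jj}n_k^2=0\qquad(j\ne k).$$

For three indices with $n_k\ne0$, the ratios $D_{kk}/n_k^2$ are then pairwise opposite, and so they vanish. The same equations now force $D=0$, a contradiction.

Define $\rho\in(0,1)$ by $1-\rho^2=q/(2E')$. For small $\eta>0$, let $\xi=Uz+\eta nx$, where

$$\begin{pmatrix}z\\x\end{pmatrix}\sim\mathcal N\left(\begin{pmatrix}\pm\sqrt q\,e_1\\0\end{pmatrix},\begin{pmatrix}I+R_\pm&\pm\rho e_1\\\pm\rho e_1^\top&1\end{pmatrix}\right).\tag{16}$$

Then $\xi$ has mean $\pm m$, and

$$\operatorname{Var}(\xi_k)=1+[UR_\pm U^\top]_{kk}\pm2\eta\rho b_kn_k+\eta^2n_k^2.$$

By the claim, we can choose $R_\pm=O(\eta)$ so that all these variances equal one. The matrix $[U,\eta n]$ is invertible. The resulting covariances $\Sigma_\pm$ are therefore positive definite for small $\eta$, and exponents can be computed in the coordinates $(z,x)$.

As $\eta\to0$, we have $\mathscr C(\Sigma_\pm)\to q/[2(1-\rho^2)]=E'$. Both matrices are thus admissible in (15) for small $\eta$. The two limiting laws in (16) are exchanged by $z_1\mapsto-z_1$, so the minimum in (4) occurs at $\alpha=1/2$. Their Chernoff information is

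$$\frac q2-\frac12\log(1-\rho^2)=\frac q2+\frac12\log\frac{2E'}q.$$

Chernoff information is continuous on nondegenerate Gaussian pairs. Applying (4) to $\mathcal N(m,\Sigma_+)$ and $\mathcal N(-m,\Sigma_-)$ therefore bounds the infimum in (15) by this value. Let $q\downarrow2E_0$ and $E'\downarrow E$. The strict inequality in (15) follows from $\log(E/E_0)<E/E_0-1$ and $E_0\ge1/2$.

*Proof of (b):* Write $\mathscr C(J)$ for the oracle exponent and $D(\cdot\|\cdot)$ for relative entropy. At $J=0$ the agents are independent. Let $\alpha\in(0,1)$ be the minimizer in (4), and let $Q_0\propto(P_+^0)^\alpha(P_-^0)^{1-\alpha}$. This law is a product of two Bernoulli laws with some mean $q$, and $D(Q_0\|P^0_\pm)=\mathscr C(0)$. Equality of these two divergences reads

$$\int_{\pi_-}^{\pi_+}\frac{x-q}{x(1-x)}\,dx=0.$$

If $q$ were the midpoint of $\pi_-$ and $\pi_+$, pairing the points $q\pm z$ in this integral would force $q=1/2$, which is excluded. Hence the numbers $w_\theta=(q-\pi_\theta)^2$ are distinct.

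The score $\partial_J\log P_\theta^J$ equals $\xi_1\xi_2$ plus an affine function. It is orthogonal to $1,\xi_1,\xi_2$, because the marginals are fixed. At $J=0$ it must therefore equal $(\xi_1-\pi_\theta)(\xi_2-\pi_\theta)$. Using the envelope theorem for the second identity, we obtain

$$\partial_JD(Q_0\|P_\theta^J)\big|_{J=0}=-w_\theta,\qquad\mathscr C'(0)=-\alpha w_+-(1-\alpha)w_-.$$

For each $\theta$, the function $D(Q_0\|P^J_\theta)-\mathscr C(J)$ thus vanishes at zero with nonzero derivative. It is negative at some arbitrarily small $J_\theta$.

Run the test on i.i.d. data from $Q_0$. For some $\theta$, it fails to choose $\theta$ with probability at least $1/2$ at infinitely many times $i$. At those times, a change of measure and the law of large numbers show that its error probability under $P_\theta^{J_\theta}$ is at least $\exp\{-iD(Q_0\|P_\theta^{J_\theta})-o(i)\}$. Its exponent is therefore below $\mathscr C(J_\theta)$. ■

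### E. Communication and Multiple Hypotheses

**Corollary 1 (One Exchange per Observation).**

*(a) With one pooling round per observation, Theorem 1 holds with $B\varepsilon$ in place of $\varepsilon$. Theorem 2 holds with the bound $\varphi(B\mathscr C)/B$, which equals $\mathscr C$ when $\mathscr C\le1/(2B)$.*

*(b) In the setting of Theorem 1, the polynomial $p$ can be omitted. Let $B$ be any integer such that*

$$\varrho_B\triangleq\tfrac12\max_{j,k}\sum_\ell\big|[A^B]_{\ell j}-[A^B]_{\ell k}\big|\le\tfrac12.$$

*With plain geometric pooling, the lower bounds in (a) decrease by at most $O(\varrho_B/B)$. The implied constant is absolute, and $\varrho_B$ decays geometrically in $B$.*

*(c) If sums may be routed along spanning trees, Theorems 1 and 2 hold unchanged with at most four numbers per link per observation.*

*Proof:* (a) Treat $B$ consecutive observations as one, and pool while the next group is being collected. The grouped model has oracle exponent $B\mathscr C$. Grouping preserves symmetry and Gaussianity, and turns an $\varepsilon$-separable pair into a $B\varepsilon$-separable one. By time $i$, the agents have absorbed $i/B-O(1)$ groups.

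(b) Group the data as in (a), and let agent $k$ use its own belief increment in place of $u_t$ in (6). The spread $\omega_t=\max_k\beta_{k,t}-\min_k\beta_{k,t}$ satisfies $\omega_t\le\varrho_B(\omega_{t-1}+\frac12)$, so $\omega_t\le\varrho_B$. The average $\sum_kv_k\beta_{k,t}$ still has increment $u_t$, and each agent's increment is within $2\varrho_B$ of it.

Since $|f_k-f_k^\circ|\le\frac12$, the term $\langle g_t,f_t-f^\circ\rangle$ changes by $O(\varrho_B)$. Lemma 1 thus applies to the average, with $M$ multiplied by $e^{O(\varrho_B)}$. The bounded offset between an agent and the average does not affect the exponent.

(c) Send partial sums to a root along one spanning tree, and return the total along another. Pipelining computes (2) with $v_k=1/N$ and a delay smaller than $2N$. Each link carries at most two numbers per observation for each pooled quantity.

Run $2N$ copies of the rule on the residue classes of time modulo $2N$, and add their log-beliefs. The copies use independent data, so their moment bounds from Lemma 1 multiply. ■

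For any finite set of hypotheses, run one binary rule for each pair, with $\beta^{\theta'\theta}=-\beta^{\theta\theta'}$. In shift-in-mean models, first center the data at the midpoint of the pair. Set

$$\mu(\theta)\propto\exp\Big\{\min_{\theta'\ne\theta}\beta^{\theta\theta'}\Big\}.$$

An error under $\theta_0$ requires $\beta^{\theta_0\theta}\le0$ for some $\theta$. By the union bound, the exponent is at least the smallest pairwise guarantee. When all pairwise guarantees are exact, the overall exponent is the smallest pairwise Chernoff information, which is the oracle exponent.

## IV. Illustrative Examples

### A. Correlated Votes

Let $\xi_k\in\{-1,+1\}$ and

$$P_\theta(\xi)\propto\exp\Big\{H(\xi)+\theta\sum_k\lambda_k\xi_k\Big\},$$

where $H$ is an arbitrary even function. This family includes Ising models on any graph, with couplings of either sign and any strength. Allowing $H=-\infty$ adds hard constraints, such as clusters of identical votes. Each agent knows its own probability of voting correctly, but knows neither $H$ nor $\lambda_k$. Theorem 1(a) gives the oracle exponent whenever $|\lambda_k|\le v_k/4$ for all $k$.

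### B. Unknown Clusters

Let $N$ be even, and let every agent have marginal $\mathcal N(\theta m_0,1)$. Fix any NB$^2$ parameters $\gamma_k>0$, and normalize $w_k\propto v_k\gamma_k$ to sum to one. The log-beliefs are Gaussian, and the resulting exponent is $m_0^2/(2w^\top\Sigma w)$.

Suppose that the $N/2$ agents with the largest weights observe one common sample, while the others observe independent samples. Then $w^\top\Sigma w\ge1/4$, so the NB$^2$ exponent is at most $2m_0^2$. The oracle exponent is $(N+2)m_0^2/4$. Rule (12) attains it whenever $(N+2)m_0^2\le2$, wherever the cluster lies. It then exceeds the NB$^2$ exponent by a factor of at least $(N+2)/8$.

## V. Conclusion

Agents that know only their marginal likelihoods can learn how to depart from Bayes' rule while they learn the hypothesis. For symmetric separable models with small ideal updates, this costs nothing in the error exponent. For Gaussian data it costs nothing up to half a nat per observation. Beyond that point, with four or more individually weak agents, the minimax loss is the same as for a fusion center.

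Several questions remain open. The constant $1/4$ in Theorem 1 is not optimized, and its uniform bound on the updates becomes restrictive in large networks. We have not determined the exact loss without symmetry, or the Gaussian minimax exponent when a single agent exceeds half a nat. Our results also leave open the sub-exponential factors studied in [5], [6].

## References

[1] V. Bordignon, M. Kayaalp, V. Matta, and A. H. Sayed, "Social learning with non-Bayesian local updates," in *Proc. EUSIPCO*, 2023.

[2] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Autom. Control*, vol. 62, no. 11, 2017.

[3] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 64, no. 9, 2018.

[4] B. Huang and I-H. Wang, "On the price of decentralization in decentralized detection," arXiv:2409.00728, 2024.

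[5] F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed, "Performance evaluation of social learning," arXiv:2606.09176, 2026.

[6] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, "A fundamental limit in decentralized decision-making," arXiv:2609.07479, 2026.

[7] H. de Oliveira, Y. Ishii, and X. Lin, "Robust aggregation of correlated information," arXiv:2106.00088, revised 2026.

[8] M. Feder and N. Merhav, "Universal composite hypothesis testing: A competitive minimax approach," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

[9] Y. Nesterov, "Primal-dual subgradient methods for convex problems," *Math. Program.*, vol. 120, 2009.

[10] A. Rakhlin and K. Sridharan, "On equivalence of martingale tail bounds and deterministic regret inequalities," in *Proc. COLT*, 2017.

[11] S. Shekhar and A. Ramdas, "Nonparametric two-sample testing by betting," *IEEE Trans. Inf. Theory*, vol. 70, no. 2, 2024.

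[12] O. L. Frost, "An algorithm for linearly constrained adaptive array processing," *Proc. IEEE*, vol. 60, no. 8, 1972.

[13] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 10, no. 6, 1974.

[14] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," in *Proc. American Control Conference*, 2007.

[15] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, Springer, 1998, Sec. 3.4.

[16] B. K. Sriperumbudur, K. Fukumizu, and G. R. G. Lanckriet, "Universality, characteristic kernels and RKHS embedding of measures," *J. Mach. Learn. Res.*, vol. 12, 2011.

[17] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, no. 1, 1975.
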